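\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\kq}{\mathfrak{q}}
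\newcommand{\ko}{\mathfrak{o}}
\newcommand{\kC}{\mathfrak{C}}
\newcommand{\given}{\,|\,}
\newcommand{\tod}{\stackrel{\mathsf{d}}{\longrightarrow}}
\newcommand{\topr}{\stackrel{\mathsf{p}}{\longrightarrow}}
\allowdisplaybreaks

\title{On the local power of Azadkia--Chatterjee's conditional dependence coefficient: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SDH} proved that the conditional randomization test built on
Azadkia--Chatterjee's coefficient has only trivial power against quadratic mean
differentiable root-$n$ alternatives. Most of their proof is spent on finding
the limiting variance of the coefficient. We give a short proof in which this
limit plays no role. A quantile coupling shows that the alternative moves the
coefficient by $o_{\P}(n^{-1/2})$, and a sum-of-squares formula shows that its
null fluctuations have order $n^{-1/2}$. The argument needs no continuity of
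densities and only two moments of the score. It also gives the exact limiting
power against the H\"older alternatives of Shi, Drton and Han. One further lemma
recovers their central limit theorems, with the explicit variances, for an
arbitrary covariate density.
\end{abstract}

\noindent{\bf Keywords:} conditional randomization test, local power, nearest
neighbor graphs, quantile coupling, rank statistics.

\section{Introduction}\label{sec:intro}

Whether a covariate $Z\in\R^q$ says anything about a response $Y\in\R$ beyond
what is already contained in $X\in\R^p$ is the question behind the hypothesis
\begin{equation}\label{eq:H0}
H_0:\ Y\perp\!\!\!\perp Z\mid X .
\end{equation}
\citet{AC} proposed to measure departures from \eqref{eq:H0} by a coefficient
$\xi_n$ that compares the ranks of the responses along two nearest neighbor
graphs, one built from $X$ and one from $(X,Z)$. When the law of $Y$ given $X$ is
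known, the conditional randomization test (CRT) of \citet{CFJL} turns $\xi_n$
into a test with guaranteed level.

The main theorem of \citet[Theorem~4.1]{SDH} says that this test is inefficient.
In a quadratic mean differentiable model, its limiting power at distance
$n^{-1/2}$ from the null does not exceed its level, although other tests succeed
at that distance. Their proof applies Le~Cam's third lemma to a joint central
limit theorem (CLT) for $\xi_n$ and the score, and so it has to identify the
limiting covariance matrix. It combines the H\'ajek representation of
\citet{DGS}, a Berry--Esseen theorem for dependency graphs, a twelve-term
variance expansion, an almost sure concentration bound, the limit theorems of
\citet{Henze} and \citet{Devroye}, and a long analysis of how the two graphs
interact.

Several papers treat related questions. For Chatterjee's univariate rank
correlation, trivial local power was shown by \citet{CB} and \citet{SDH22}, again
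through Le~Cam's lemma. \citet{ADN} worked directly under the alternative and
found the detection boundary under smoothness conditions, and \citet{CGZ}
analyzed more general graphs on a scalar covariate. For two-sample tests, see
\citet{Bhat}. CLTs under a fixed, possibly dependent, distribution are due to
\citet{LH} for the unconditional coefficient and to \citet{GHL} for $\xi_n$. The
latter work sharpens the graph lemmas of \citet{SDH} and retains their continuity
assumption on the density. We know of no earlier proof of the power theorem for
$\xi_n$ that avoids the limiting variance.

This paper gives such a proof. The CRT calibrates itself conditionally on the
covariates, so it does not matter whether the conditional variance of
$\sqrt n\xi_n$ converges. The proof turns on two facts.
\begin{enumerate}[label=(\alph*)]
\item \emph{The alternative barely moves the statistic.} At an arbitrarily small
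cost in total variation, the score may be taken bounded. The alternative sample
is then a null sample in which each response is shifted by $O(n^{-1/2})$ on the
quantile scale, and the effects of these shifts average out.
\item \emph{The statistic does fluctuate.} Its conditional variance is, to first
order, a sum of squares that can be small only if the two graphs share many
edges. They do not, because neighbors in $(X,Z)$ have close values of $Z$,
whereas neighbors in $X$ have conditionally independent values of $Z$.
\end{enumerate}
None of the six ingredients listed above is used for the power theorem. Apart
from textbook results, everything is proved here. The origins of the individual
devices are recorded in Remark~\ref{rem:credit}.

Section~\ref{sec:prelim} defines the coefficient and the test.
Section~\ref{sec:clt} states the null CLTs, Section~\ref{sec:param} the main
theorem, and Section~\ref{sec:nonparam} a consequence for H\"older alternatives.
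Section~\ref{sec:concl} concludes. The main theorem is proved in
Section~\ref{sec:proof}, which does not rely on the appendix, where the other two
results are proved.

\smallskip\noindent{\bf Notation.}
We write $W=(X,Z)$ and $u\wedge v=\min(u,v)$. The Euclidean norm is $\|\cdot\|$,
the open ball with center $u$ and radius $r$ is $\ball(u,r)$, and $\lambda$ is
Lebesgue measure. The standard normal distribution function is $\Phi$, and
$z_\alpha=\Phi^{-1}(1-\alpha)$. Total variation distance, the largest difference
between the probabilities of an event, is denoted $\TV$.

\section{The coefficient and the test}\label{sec:prelim}

\subsection{Azadkia--Chatterjee's coefficients}

Let $(X_i,Y_i,Z_i)$, $1\le i\le n$, be independent copies of $(X,Y,Z)$, with
$n\ge2$. Throughout, $W$ has a Lebesgue density $f$ and $Y$ has a continuous
distribution function $F$, so that ties have probability zero. Let $R_i$ be the
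rank of $Y_i$. Let $M(i)$ index the nearest neighbor of $W_i$ among the other
$W_j$, and $N(i)$ that of $X_i$ among the other $X_j$. For $p,q\ge1$,
\[
\xi_n:=\frac{\sum_{i}(R_i\wedge R_{M(i)}-R_i\wedge R_{N(i)})}
            {\sum_{i}(R_i-R_i\wedge R_{N(i)})}.
\]
When $X$ is absent, so that $W=Z$, the unconditional coefficient is
\[
\xi_n^{\#}:=\frac{\sum_i\{n(R_i\wedge R_{M(i)})-L_i^2\}}{\sum_iL_i(n-L_i)},
\qquad L_i:=n+1-R_i .
\]

\subsection{The conditional randomization test}

Let $\Q(\cdot\given x)$ be the law of $Y$ given $X=x$. For $b=1,\dots,B$, replace
each $Y_i$ by a fresh independent draw from $\Q(\cdot\given X_i)$, and call the
resulting coefficient $\xi_n^{(b)}$. The test at level $\alpha\in(0,1)$ is
\[
\sT_\alpha^{\Q,\xi_n}:=\ind(p_{\rm CRT}\le\alpha),\qquad
p_{\rm CRT}:=\frac{1+\sum_{b=1}^B\ind(\xi_n^{(b)}\ge\xi_n)}{1+B}.
\]
In the local power theorems of \citet{SDH}, and below, $Y$ is independent of $X$.
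The fresh responses are then an i.i.d.\ sample from $F$, independent of the data.

\section{Asymptotic normality under independence}\label{sec:clt}

With $I_x(a,b)$ the regularized incomplete beta function, put
\[
\kq_d:=\Big\{2-I_{3/4}\Big(\frac{d+1}2,\frac12\Big)\Big\}^{-1},\qquad
\ko_d:=\int_{\Gamma_d}e^{-\lambda\{\ball(u,\|u\|)\cup\ball(v,\|v\|)\}}\dd(u,v),
\]
where $\Gamma_d:=\{(u,v)\in\R^d\times\R^d:\max(\|u\|,\|v\|)<\|u-v\|\}$.
The following is Theorem~3.1 of \citet{SDH}, with the continuity condition on $f$
removed from part (i).

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let $Y$ be continuous and independent of the absolutely continuous vector $W$.
\begin{enumerate}[label=(\roman*)]
\item If $p,q\ge1$, then
$\sqrt n\xi_n\tod N\big(0,\frac45+\frac25(\kq_{p+q}+\kq_p)+\frac45(\ko_{p+q}+\ko_p)\big)$.
\item If $W=Z$, then
$\sqrt n\xi_n^{\#}\tod N\big(0,\frac25+\frac25\kq_q+\frac45\ko_q\big)$.
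\end{enumerate}
\end{theorem}

The power results below do not depend on this theorem.

\section{Power analysis: Parametric case}\label{sec:param}

Consider Lebesgue densities $\{q_\Delta(x,y,z):|\Delta|<\Delta^*\}$, and write
$\E_0$ for expectation under $q_0$.

\begin{assumption}\label{asp}\mbox{}
\begin{enumerate}[label=(\roman*)]
\item Under $q_0$, hypothesis \eqref{eq:H0} holds.
\item The law of $(X,Y)$ is the same for all $\Delta$, and under it $X$ and $Y$
are independent.
\item The family is quadratic mean differentiable at $0$ with score $\ell$; that
is, $(\sqrt{q_\Delta}-\sqrt{q_0})/\Delta\to\frac12\ell\sqrt{q_0}$ in
$L^2(\lambda)$ as $\Delta\to0$.
\item The information $I_0:=\E_0(\ell^2)$ is positive.
\item $\E_0(\ell\given W)=0$.
\end{enumerate}
\end{assumption}

Assumption~4.1 of \citet{SDH} contains these conditions. It also asks for a moment
of order $4+\epsilon$ and for a non-additive score, neither of which we use. For
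$\Delta_0>0$, let $H_{1,n}(\Delta_0)$ be the hypothesis
$\Delta=\Delta_n:=\Delta_0/\sqrt n$. Within the model, $H_0$ stands for
$\Delta=0$.

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{asp} hold, and fix $\alpha\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $B\to\infty$ as $n\to\infty$, then for every $\Delta_0>0$,
\[
\lim_{n\to\infty}\P_{H_{1,n}(\Delta_0)}(\sT_\alpha^{\Q,\xi_n}=1)=\alpha .
\]
\item There is a test $\sT_\alpha^{\rm opt}$ such that, for every $\beta\in(0,1)$
and all sufficiently large $\Delta_0$,
\[
\lim_{n\to\infty}\P_{H_0}(\sT_\alpha^{\rm opt}=1)=\alpha,\qquad
\lim_{n\to\infty}\P_{H_{1,n}(\Delta_0)}(\sT_\alpha^{\rm opt}=1)\ge1-\beta .
\]
Moreover, with $\mathcal T_\alpha$ the class of size-$\alpha$ tests,
\[
\lim_{\Delta_0\to0}\lim_{n\to\infty}\TV(H_{1,n}(\Delta_0),H_0)=0,\qquad
\lim_{\Delta_0\to0}\lim_{n\to\infty}\inf_{\sT\in\mathcal T_\alpha}
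\P_{H_{1,n}(\Delta_0)}(\sT=0)=1-\alpha .
\]
\end{enumerate}
\end{theorem}

Part (ii) does not involve $\xi_n$ and follows from standard likelihood theory.
Part (i) will be reduced to the next statement, which makes no reference to
likelihoods.

\begin{proposition}\label{prop:key}
For each $n$, let the observations be i.i.d.\ from a law $\P_n$ under which $Y$ is
independent of $X$. Suppose that $f$ and $F$ do not depend on $n$, and that
\begin{equation}\label{eq:G}
\P_n\{F(Y)>t\given W=w\}=1-t+n^{-1/2}G_n(w,t),\qquad 0\le t\le1,
\end{equation}
where $G_n$ converges uniformly to a bounded function $G$. If $B\to\infty$, then
$p_{\rm CRT}$ converges in distribution to the uniform law on $[0,1]$.
\end{proposition}

\begin{remark}\label{rem:credit}
Our contribution is the route described in (a) and (b) of the introduction. The
devices along it are known. Conditioning on the covariates, passing to a
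rank-free statistic with a dependency graph, and normalizing by a data-dependent
variance appear in \citet{DGS}, on whom \citet{SDH} build. That the two graphs
share few edges was shown for continuous densities, by a different argument, in
\citet[Lemma~7.4]{SDH}. The cumulant bound is that of \citet{Janson}. The cone
argument and the $L^1$ approximation in Lemma~\ref{lem:graphs}(ii) are due to
\citet{Stone}. Removing ranks through the empirical process is classical
\citep{PS}, as are quantile coupling and approximation by bounded scores. The
orthogonal decomposition is that of \citet{Hoeffding}; \citet{CGZ} also apply it
to graph-based rank statistics. The Poisson approximation in the appendix is in
the spirit of \citet{NRT} and \citet{PY}.
\end{remark}

\section{Power analysis: Nonparametric case}\label{sec:nonparam}

Proposition~\ref{prop:key} constrains distribution functions only, so it also
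covers rapidly oscillating densities. Let $p=q=1$, and let $\psi$ be bounded, with
integral zero, and vanishing outside $[0,1)$. For integers $m=m_n$, amplitudes
$\epsilon_n\to0$ and signs $\omega_{ijk}=\pm1$, consider on $[0,1]^3$ the density
\begin{equation}\label{eq:holder}
1+\epsilon_n\sum_{i,j,k=0}^{m-1}\omega_{ijk}\,\psi(mx-i)\,\psi(my-j)\,\psi(mz-k).
\end{equation}

\begin{corollary}\label{cor:holder}
If $\sqrt n\,\epsilon_n/m_n\to0$ and $B\to\infty$, the power of
$\sT_\alpha^{\Q,\xi_n}$ against \eqref{eq:holder} tends to $\alpha$, uniformly in
the signs and hence also for random signs.
\end{corollary}

For H\"older exponent $s\in(0,1]$, the alternatives that
\citet[Theorem~5.1]{SDH} adapt from \citet{NBW} have this form with
$m_n\asymp n^{2/(4s+3)}$ and $\epsilon_n\asymp n^{-2s/(4s+3)}$. Then
$\sqrt n\,\epsilon_n/m_n\asymp n^{-1/(8s+6)}$, and the limiting power is exactly
$\alpha$. The earlier argument gave the upper bound $z_\alpha^{-2}$ for
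$\alpha<0.1$. We do not revisit the assertions of that theorem that do not
concern $\xi_n$.

\section{Conclusion}\label{sec:concl}

The inefficiency of the CRT based on $\xi_n$ follows from three coarse properties
of the two graphs: their degrees are bounded, the edges of the first are short,
and the second does not depend on the $Z_i$. The constants $\kq_d$ and $\ko_d$ are
needed only if one wants to calibrate $\xi_n$ by a fixed normal law. As in
\citet{SDH}, we have assumed that $X$ and $Y$ are independent, and we make no claim
about the dependent case.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Two lemmas}

Let $\cF_n:=\sigma(W_1,\dots,W_n)$. Define the in-degrees and edge multiplicities
\[
D_j:=\#\{i:M(i)=j\},\qquad A_{ij}:=\ind\{M(i)=j\}+\ind\{M(j)=i\},
\]
and define $D_j'$ and $A_{ij}'$ in the same way from $N$. Note that
$\sum_{i<j}A_{ij}=\sum_{i<j}A'_{ij}=n$.

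Cover $\R^d\setminus\{0\}$ by finitely many nonempty open cones with apex $0$,
each so narrow that any two of its vectors form an angle less than $\pi/3$. Then
\begin{equation}\label{eq:cone}
u,v\text{ in the same cone and }\|u\|\le\|v\|\quad\Longrightarrow\quad\|u-v\|<\|v\|.
\end{equation}
Thus at most one point per cone has the apex as its nearest neighbor. Hence
$D_j,D_j'\le\kC$ for a constant $\kC$ that depends only on $p$ and $q$.

Let $V_1,\dots,V_n$ be i.i.d.\ uniform on $[0,1]$ and independent of $\cF_n$.

\begin{lemma}\label{lem:cum}
Let $\eta_i$ be a function of $W_1,\dots,W_n$ and $(V_i,V_{M(i)},V_{N(i)})$, with
$|\eta_i|\le c$. For $r\ge2$, the $r$th cumulant of $\sum_i\eta_i$ given $\cF_n$ is
at most $C_r\,nc^r$ in absolute value, where $C_r$ depends only on $r,p,q$. In
particular, the conditional variance is at most $C_2\,nc^2$.
\end{lemma}

\begin{proof}
Condition on $\cF_n$, and link $i$ to $j$ if $\{i,M(i),N(i)\}$ meets
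$\{j,M(j),N(j)\}$. Each index has at most $3(1+2\kC)$ links. The cumulant is the
sum, over all $(i_1,\dots,i_r)$, of the joint cumulants of
$\eta_{i_1},\dots,\eta_{i_r}$. A joint cumulant vanishes when its arguments split
into two independent groups, so only tuples connected by links contribute. There
are $O(n)$ such tuples, and each contributes $O(c^r)$.
\end{proof}

\begin{lemma}\label{lem:graphs}
For every density $f$, the following hold as $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item $n^{-1}\E\sum_{i<j}A_{ij}A_{ij}'\to0$.
\item If $g$ is bounded and measurable with $\E\{g(W)\given X\}=0$, then
\[
n^{-1}\sum_i\{g(W_{M(i)})-g(W_{N(i)})\}\topr0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $W$. Since $W_1$ lies in the support of $\mu$ almost
surely, for every $\delta>0$,
\begin{equation}\label{eq:short}
\P(\|W_1-W_{M(1)}\|\ge\delta)=\E\big[\{1-\mu(\ball(W_1,\delta))\}^{n-1}\big]\to0 .
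\end{equation}

(i) Split the pairs according to whether $\|Z_i-Z_j\|\ge\delta$. Use $A'_{ij}\le2$
if so, and $A_{ij}\le2$ if not. This gives
\[
n^{-1}\E\sum_{i<j}A_{ij}A'_{ij}
\le2\,\P(\|Z_1-Z_{M(1)}\|\ge\delta)+2\,\P(\|Z_1-Z_{N(1)}\|<\delta).
\]
The first probability tends to zero by \eqref{eq:short}. For the second, condition
on $X_1,\dots,X_n$ and $Z_2,\dots,Z_n$, which determine $Z_{N(1)}$. The
probability is then seen to be at most $\E\sup_z\P(\|Z-z\|<\delta\given X)$. This
bound is free of $n$. It tends to zero with $\delta$ by dominated convergence,
because $Z$ has a conditional density given $X$.

(ii) Given $X_1,\dots,X_n$, the sum $\sum_ig(W_{N(i)})=\sum_jD_j'g(W_j)$ has
independent, centered, bounded terms, so it is $O_{\P}(\sqrt n)$. The same is true
of $\sum_ig(W_i)$. It remains to show that $\E|g(W_{M(1)})-g(W_1)|\to0$. For any
bounded, uniformly continuous $\tilde g$, exchangeability and $D_j\le\kC$ give
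\[
\E|g(W_{M(1)})-g(W_1)|\le(1+\kC)\,\E|g(W)-\tilde g(W)|
+\E|\tilde g(W_{M(1)})-\tilde g(W_1)| .
\]
The last term tends to zero by \eqref{eq:short}, and such $\tilde g$ are dense in
$L^1(\mu)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}

Put $U_i:=F(Y_i)$. These variables are i.i.d.\ uniform and almost surely have the
same ranks as the $Y_i$. For $u\in[0,1]^n$, let
\[
T(u):=\sum_{i=1}^n(u_i\wedge u_{M(i)}-u_i\wedge u_{N(i)}).
\]
Given $\cF_n$, the variable $T(V)$ has mean zero and, by Lemma~\ref{lem:cum},
variance $O(n)$. The first two steps show that
$\sqrt n\xi_n=6n^{-1/2}T(V)+o_{\P}(1)$, whatever $G_n$ is. The last two draw the
conclusion for the test.

\smallskip\noindent{\bf Step I (coupling).}
Realize $U_i$ as the $V_i$-quantile of its conditional law given $W_i$. By
\eqref{eq:G}, $|U_i-V_i|\le n^{-1/2}\|G_n\|_\infty$. Lemma~\ref{lem:cum}, with
$c=O(n^{-1/2})$, shows that $T(U)-T(V)$ has conditional variance $O(1)$. To find
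its conditional mean, note that, uniformly in $i\ne j$ and $t$,
\begin{equation}\label{eq:tail}
\P(U_i\wedge U_j>t\given\cF_n)
=(1-t)^2+n^{-1/2}(1-t)\{G(W_i,t)+G(W_j,t)\}+o(n^{-1/2}).
\end{equation}
Integrate over $t$ and put $g(w):=\int_0^1(1-t)G(w,t)\dd t$. Then
\[
n^{-1/2}\,\E\{T(U)-T(V)\given\cF_n\}=n^{-1}\sum_i\{g(W_{M(i)})-g(W_{N(i)})\}+o(1).
\]
Independence of $X$ and $Y$ gives $\E\{G_n(W,t)\given X\}=0$, and hence
$\E\{g(W)\given X\}=0$. By Lemma~\ref{lem:graphs}(ii), the last display is
$o_{\P}(1)$. Therefore
\begin{equation}\label{eq:couple}
T(U)=T(V)+o_{\P}(\sqrt n).
\end{equation}

\smallskip\noindent{\bf Step II (ranks).}
Let $F_n$ be the empirical distribution function of the $U_i$, and set
\[
\GG_n(t):=\sqrt n\{F_n(t)-t\},\qquad
\nu_n:=n^{-1}\sum_i\big(\delta_{U_i\wedge U_{M(i)}}-\delta_{U_i\wedge U_{N(i)}}\big),
\]
where $\delta_u$ is the point mass at $u$. Since
$R_i\wedge R_j=nF_n(U_i\wedge U_j)$, the numerator of $\xi_n$ divided by $n^{3/2}$
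equals
\[
\sqrt n\int F_n\dd\nu_n=n^{-1/2}T(U)+\int\GG_n\dd\nu_n .
\]
For fixed $t$, the variable $\nu_n((t,1])$ has conditional mean $O(n^{-1/2})$ by
\eqref{eq:tail} and conditional variance $O(n^{-1})$ by Lemma~\ref{lem:cum}. So it
is $o_{\P}(1)$. Cutting $(0,1]$ into the intervals $\mathcal I_l=((l-1)/K,l/K]$
gives
\begin{equation}\label{eq:grid}
\Big|\int\GG_n\dd\nu_n\Big|\le2\sup_{|t-t'|\le1/K}|\GG_n(t)-\GG_n(t')|
+\|\GG_n\|_\infty\sum_{l=1}^K|\nu_n(\mathcal I_l)| .
\end{equation}
Here $\GG_n$ is the uniform empirical process. By Donsker's theorem
\citep[Theorems~19.3 and 18.14]{vdV}, $\|\GG_n\|_\infty=O_{\P}(1)$, and the
supremum in \eqref{eq:grid} tends to zero in probability as $n\to\infty$ and then
$K\to\infty$. Hence $\int\GG_n\dd\nu_n=o_{\P}(1)$.

Because $\max_i|R_i/n-V_i|=o_{\P}(1)$, the denominator of $\xi_n$ divided by $n^2$
is $n^{-1}\sum_i(V_i-V_i\wedge V_{N(i)})+o_{\P}(1)$. By Lemma~\ref{lem:cum}, it
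tends to $\frac12-\frac13=\frac16$ in probability. With \eqref{eq:couple}, we
obtain
\begin{equation}\label{eq:rep}
\sqrt n\xi_n=6n^{-1/2}T(V)+o_{\P}(1).
\end{equation}

\smallskip\noindent{\bf Step III (fluctuations).}
Write $u\wedge v=\frac13+k(u)+k(v)+h(u,v)$, where
$k(u):=u-\frac12u^2-\frac13$. Both $k$ and $h(u,\cdot)$ integrate to zero, so the
variables $k(V_j)$ and $h(V_i,V_j)$, $i<j$, are pairwise uncorrelated. Their
variances are $\frac1{45}$ and $\frac1{18}-\frac2{45}=\frac1{90}$, respectively.
From
\[
T(V)=\sum_j(D_j-D_j')\,k(V_j)+\sum_{i<j}(A_{ij}-A'_{ij})\,h(V_i,V_j)
\]
we read off
\begin{equation}\label{eq:var}
\sigma_n^2:=\Var\{6n^{-1/2}T(V)\given\cF_n\}
=\frac4{5n}\sum_j(D_j-D'_j)^2+\frac2{5n}\sum_{i<j}(A_{ij}-A'_{ij})^2 .
\end{equation}
The last sum is at least $2n-2\sum_{i<j}A_{ij}A'_{ij}$. By
Lemma~\ref{lem:graphs}(i), $\sigma_n^2\ge\frac45-o_{\P}(1)$, so that
$\P(\sigma_n\ge\frac12)\to1$.

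On this event, $6n^{-1/2}T(V)/\sigma_n$ has conditional mean $0$ and variance $1$,
and by Lemma~\ref{lem:cum} its cumulants of order $r\ge3$ are $O(n^{1-r/2})$. By
the method of moments, its conditional law tends to $N(0,1)$ along every sequence
of covariate configurations with $\sigma_n\ge\frac12$. As the sequence is
arbitrary, the Kolmogorov distance to $N(0,1)$ tends to zero uniformly on the
event. Now put $\zeta_n:=\sqrt n\xi_n/\max(\sigma_n,\frac12)$. By Markov's
inequality, the conditional probability that the remainder in \eqref{eq:rep}
exceeds any fixed $\epsilon>0$ in absolute value is $o_{\P}(1)$. Hence
\begin{equation}\label{eq:cclt}
\sup_t\big|\P(\zeta_n\ge t\given\cF_n)-\Phi(-t)\big|\topr0,
\qquad\text{and in particular}\qquad\zeta_n\tod N(0,1).
\end{equation}

\smallskip\noindent{\bf Step IV (the $p$-value).}
Each resampled data set satisfies the hypotheses of the proposition with $G_n=0$,
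and it has the same covariates, hence the same $\sigma_n$, as the observed one.
Thus \eqref{eq:cclt} also holds for its normalized coefficient $\zeta_n^{(b)}$.
Let $\pi_n(t):=\P(\zeta_n^{(1)}\ge t\given\cF_n)$. Given the data, the indicators
$\ind(\xi_n^{(b)}\ge\xi_n)$ are i.i.d.\ with mean $\pi_n(\zeta_n)$. Therefore
\[
p_{\rm CRT}=\pi_n(\zeta_n)+O_{\P}(B^{-1/2})=\Phi(-\zeta_n)+o_{\P}(1),
\]
which converges in distribution to the uniform law. \qed

\subsection{Proof of Theorem \ref{thm:main}(i)}

By Assumption~\ref{asp}(i) and (ii), $Y$ is independent of $W$ under $q_0$.
Multiplying the limit in Assumption~\ref{asp}(iii) by
$\sqrt{q_\Delta}+\sqrt{q_0}$ gives
\begin{equation}\label{eq:L1}
(q_\Delta-q_0)/\Delta\to\ell q_0\quad\text{in }L^1(\lambda).
\end{equation}
Integrating out $z$ and using Assumption~\ref{asp}(ii), we get
$\E_0(\ell\given X,Y)=0$. Consider the linear map
\[
\varphi\mapsto\varphi-\E_0(\varphi\given W)-\E_0(\varphi\given X,Y)+\E_0(\varphi\given X).
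\]
It is continuous on $L^2(q_0)$ and preserves boundedness, and by
Assumption~\ref{asp}(v) it fixes $\ell$. Since $Y$ is independent of $W$, every
function in its range has conditional mean zero given $W$ and given $(X,Y)$.
Applying the map to truncations of $\ell$, we find for each $\epsilon>0$ a bounded
$\varphi$ with
\[
\E_0(\varphi\given W)=\E_0(\varphi\given X,Y)=0,\qquad
\E_0\{(\ell-\varphi)^2\}\le\epsilon^2 .
\]

For large $n$, the function $\tilde q_n:=(1+\Delta_n\varphi)q_0$ is a density under
which $W$ and $(X,Y)$ have the same laws as under $q_0$. It satisfies
\eqref{eq:G} with
\[
G_n(w,t)=\Delta_0\int\ind\{F(y)>t\}\,\varphi(w,y)\dd F(y),
\]
which is bounded and does not depend on $n$. By Proposition~\ref{prop:key}, the
power of the CRT against $\tilde q_n$ tends to $\alpha$.

Total variation is at most the Hellinger distance, and the squared Hellinger
distance is subadditive over products \citep[Section~2.4]{Tsybakov}. Since
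$(\sqrt{\tilde q_n}-\sqrt{q_0})/\Delta_n\to\frac12\varphi\sqrt{q_0}$ in
$L^2(\lambda)$,
\[
\TV\big(q_{\Delta_n}^{\otimes n},\tilde q_n^{\otimes n}\big)^2
\le n\int\big(\sqrt{q_{\Delta_n}}-\sqrt{\tilde q_n}\big)^2\dd\lambda
\to\frac{\Delta_0^2}4\,\E_0\{(\ell-\varphi)^2\}\le\frac{\Delta_0^2\epsilon^2}4 .
\]
The CRT is the same randomized test under both laws, so its two powers differ by
at most $\Delta_0\epsilon/2+o(1)$. Let $\epsilon\to0$. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Put $\theta:=\Delta_0\sqrt{I_0}$ and $S_n:=(nI_0)^{-1/2}\sum_i\ell(X_i,Y_i,Z_i)$,
and let $\Lambda_n$ be the log likelihood ratio of $H_{1,n}(\Delta_0)$ to $H_0$.
Quadratic mean differentiability implies that
$\Lambda_n=\theta S_n-\theta^2/2+o_{\P}(1)$ under both hypotheses, with
$S_n\tod N(0,1)$ under $H_0$ and $S_n\tod N(\theta,1)$ under $H_{1,n}(\Delta_0)$
\citep[Theorem~7.2, Examples~6.5 and 6.7]{vdV}.

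The test $\sT_\alpha^{\rm opt}:=\ind(S_n>z_\alpha)$ therefore has limiting size
$\alpha$ and limiting power $\Phi(\theta-z_\alpha)$, which tends to $1$ as
$\Delta_0\to\infty$. Next,
\[
\TV(H_{1,n}(\Delta_0),H_0)=\P_{H_{1,n}(\Delta_0)}(\Lambda_n>0)-\P_{H_0}(\Lambda_n>0)
\to2\Phi(\theta/2)-1 .
\]
Finally, the Neyman--Pearson critical value for $\Lambda_n$ tends to
$\theta z_\alpha-\theta^2/2$, so the smallest type II error of a size-$\alpha$ test
tends to $\Phi(z_\alpha-\theta)$. As $\Delta_0\to0$, the last two limits tend to
$0$ and $1-\alpha$. \qed

\begin{remark}
The theorem allows $\sT_\alpha^{\rm opt}$ to depend on the model. The rank-based
distance covariance test chosen by \citet{SDH} does not use the score, and there
is also an elementary test with this feature. Enumerate the rational points
$(w_l,y_l)$, $l\ge1$, and let
$\phi_l(w,y):=\ind(w\le w_l)\{\ind(y\le y_l)-F(y_l)\}$, with the order taken
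coordinatewise. Reject when
$\sum_l2^{-l}\{n^{-1/2}\sum_i\phi_l(W_i,Y_i)\}^2>1/\alpha$. By Markov's
inequality, the size is at most $\alpha$ whenever $Y\sim F$ is independent of $W$.
By Assumption~\ref{asp}(iv) and (v), $\E_0(\phi_l\ell)\ne0$ for some $l$. Under
$H_{1,n}(\Delta_0)$, the corresponding normalized sum has variance at most $1$ and,
by \eqref{eq:L1}, mean tending to $\Delta_0\E_0(\phi_l\ell)$. By Chebyshev's
inequality, the lower limit of the power tends to $1$ as $\Delta_0\to\infty$.
\end{remark}

\appendix
\section{Remaining proofs}

\subsection{Proofs for Section \ref{sec:clt}}

For Theorem~\ref{thm:clt} we need the limit of \eqref{eq:var}. Let
$J_j:=\ind\{M(M(j))=j\}$ and $J_j':=\ind\{N(N(j))=j\}$. Let $\Pi_d$ be a Poisson
process of unit intensity on $\R^d$. In the nearest neighbor graph of
$\Pi_d\cup\{0\}$, let $\mathsf D_d$ be the in-degree of $0$, and let $\mathsf J_d$
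indicate that $0$ is the nearest neighbor of its own nearest neighbor.

\begin{lemma}\label{lem:poisson}
For every density $f$, the pairs $(D_1,J_1)$ and $(D_1',J_1')$ converge jointly in
distribution to independent pairs distributed as
$(\mathsf D_{p+q},\mathsf J_{p+q})$ and $(\mathsf D_p,\mathsf J_p)$. If $X$ is
absent, the assertion on $(D_1,J_1)$ holds with $p=0$. Moreover,
\[
\E\mathsf D_d=1,\qquad\Var(\mathsf D_d)=\ko_d,\qquad\E\mathsf J_d=\kq_d .
\]
\end{lemma}

\begin{proof}
Condition on $W_1=w=(x,z)$. Almost surely, $w$ and $x$ are Lebesgue points of $f$
and of its marginal $f_X$, at which these densities are positive. Put
$\rho_n:=\{nf(w)\}^{-1/(p+q)}$ and $\rho_n':=\{nf_X(x)\}^{-1/p}$, and consider the
rescaled samples
\[
\{(W_j-w)/\rho_n\}_{j=2}^n\qquad\text{and}\qquad\{(X_j-x)/\rho'_n\}_{j=2}^n .
\]
Fix $r>0$. Up to the factor $1-1/n$, their intensities are $f(w+\rho_nu)/f(w)$ and
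$f_X(x+\rho'_nu)/f_X(x)$. Each tends to $1$ in $L^1(\ball(0,r))$, by the Lebesgue
point property.

The points that land in $\ball(0,r)$ come from the windows
$O:=\ball(w,r\rho_n)$ and $O':=\ball(x,r\rho'_n)\times\R^q$, respectively. Since
$\rho'_n/\rho_n\to0$, the set $O\cap O'$ takes up a vanishing fraction of the
volume of $O$, and so $n\P(W_2\in O\cap O')\to0$. With probability tending to one,
none of $W_2,\dots,W_n$ lies in both windows. The counts in the disjoint sets
$O\setminus O'$ and $O'\setminus O$ are multinomial, and they converge to
independent Poisson variables whose means are the volumes of the two balls. Given
the counts, the rescaled points are independent, with laws that tend to the
uniform laws in total variation. Hence the two rescaled samples, restricted to
$\ball(0,r)$, converge jointly in total variation to the restrictions of
independent copies of $\Pi_{p+q}$ and $\Pi_p$. If $X$ is absent, only the window
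$O$ is needed.

Suppose that every cone in \eqref{eq:cone} contains a point of norm less than
$r/2$. Then every point joined to $0$, in either direction, has norm less than
$r/2$, and the edges at $0$ are determined by the points in $\ball(0,r)$. For a
Poisson process this event has probability tending to one as $r\to\infty$. This
proves the convergence given $W_1=w$, and dominated convergence removes the
conditioning.

For the moments we use the Mecke formula \citep[Theorem~4.4]{LP}: for
$\phi\ge0$, the expected sum of $\phi(u_1,\dots,u_l,\Pi_d)$ over ordered tuples of
distinct points of $\Pi_d$ is
$\int\E\phi(u_1,\dots,u_l,\Pi_d\cup\{u_1,\dots,u_l\})\dd(u_1,\dots,u_l)$. A point
$u$ has $0$ as its nearest neighbor when $\ball(u,\|u\|)$ contains no other point.
Let $v_d$ be the volume of the unit ball, and $v_d^*$ that of the union of two
unit balls with centers at distance one. Then
\[
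\E\mathsf D_d=\int e^{-v_d\|u\|^d}\dd u=1,\qquad
\E\{\mathsf D_d(\mathsf D_d-1)\}=\ko_d,\qquad
\E\mathsf J_d=\int e^{-v_d^*\|u\|^d}\dd u=\frac{v_d}{v_d^*}.
\]
The first two identities give $\Var(\mathsf D_d)=\ko_d$. The two unit balls
intersect in two caps, so the substitution $t=1-a^2$ gives
\[
2-\frac{v_d^*}{v_d}
=\frac{\int_{1/2}^1(1-a^2)^{(d-1)/2}\dd a}{\int_0^1(1-a^2)^{(d-1)/2}\dd a}
=I_{3/4}\Big(\frac{d+1}2,\frac12\Big).
\]
Thus $v_d/v_d^*=\kq_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
(i) By \eqref{eq:cclt} with $G_n=0$, it suffices to show that $\sigma_n^2$
converges in probability to the stated variance. We have
$\sum_{i<j}A_{ij}^2=n+\sum_jJ_j$, and likewise for $A'$. By \eqref{eq:var} and
Lemma~\ref{lem:graphs}(i),
\[
\E\sigma_n^2=\tfrac45\,\E\{(D_1-D_1')^2\}+\tfrac25(2+\E J_1+\E J_1')+o(1).
\]
The degrees are bounded, so by Lemma~\ref{lem:poisson} this tends to
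$\frac45(\ko_{p+q}+\ko_p)+\frac25(2+\kq_{p+q}+\kq_p)$.

Replacing one $W_i$ alters at most $1+2\kC$ values of each of $M$ and $N$, and so
changes $\sigma_n^2$ by $O(1/n)$. A function of $n$ independent variables that
changes by at most $c$ when one of them is replaced has variance at most $nc^2/2$,
by the Efron--Stein inequality \citep[Theorem~3.1]{BLM}. Hence
$\Var(\sigma_n^2)=O(1/n)$, which proves (i).

(ii) Here the $U_i=F(Y_i)$ are independent of $\cF_n$, and Lemma~\ref{lem:cum}
applies with $V=U$ and with $N$ omitted. Since
$\sum_iL_i^2=\sum_{i,j}R_i\wedge R_j$ and $\sum_iL_i(n-L_i)=n(n^2-1)/6$,
\[
\xi_n^{\#}=\frac{6n^2}{n^2-1}\int F_n\dd\nu_n^{\#},\qquad
\nu_n^{\#}:=n^{-1}\sum_i\delta_{U_i\wedge U_{M(i)}}-n^{-2}\sum_{i,j}\delta_{U_i\wedge U_j}.
\]
Both parts of $\nu_n^{\#}$ give $(t,1]$ the mass $(1-t)^2+o_{\P}(1)$. So
\eqref{eq:grid} again yields $\int\GG_n\dd\nu_n^{\#}=o_{\P}(1)$. Expanding the
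square around $1-t$ gives
\[
n^{-2}\sum_{i,j}U_i\wedge U_j=\int_0^1\{1-F_n(t)\}^2\dd t
=\frac13+\frac2n\sum_ik(U_i)+O_{\P}(n^{-1}).
\]
Therefore $\sqrt n\xi_n^{\#}=6n^{-1/2}T^{\#}+o_{\P}(1)$, where
\[
T^{\#}:=\sum_i\big\{U_i\wedge U_{M(i)}-\tfrac13-2k(U_i)\big\}
=\sum_j(D_j-1)\,k(U_j)+\sum_{i<j}A_{ij}\,h(U_i,U_j).
\]
Given $\cF_n$, the variable $6n^{-1/2}T^{\#}$ is centered, with variance
\[
\frac4{5n}\sum_j(D_j-1)^2+\frac2{5n}\sum_j(1+J_j)\ \ge\ \frac25 .
\]
As in (i), this variance tends to $\frac45\ko_q+\frac25(1+\kq_q)$ in probability.
The cumulant argument of Step~III then gives the CLT.
\end{proof}

\subsection{Proofs for Section \ref{sec:nonparam}}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Since $\psi$ integrates to zero, both $(X,Z)$ and $(X,Y)$ are uniform on the unit
square. When \eqref{eq:holder} is integrated over $y\in(t,1]$, only the term whose
cell contains $(x,t,z)$ can survive in the sum. Thus \eqref{eq:G} holds with
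$\|G_n\|_\infty\le\|\psi\|_\infty^3\sqrt n\,|\epsilon_n|/m_n\to0$.
Proposition~\ref{prop:key} applies with $G=0$ along every sequence of sign
patterns, which gives the uniform statement.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Auddy et~al.(2021)]{ADN}
Auddy, A., Deb, N., and Nandy, S. (2021).
Exact detection thresholds and minimax optimality of Chatterjee's correlation
coefficient. arXiv:2104.15140.

\bibitem[Azadkia and Chatterjee(2021)]{AC}
Azadkia, M. and Chatterjee, S. (2021).
A simple measure of conditional dependence.
\emph{Ann. Statist.}, 49:3070--3102.

\bibitem[Bhattacharya(2019)]{Bhat}
Bhattacharya, B.~B. (2019).
A general asymptotic framework for distribution-free graph-based two-sample tests.
\emph{J. R. Stat. Soc. Ser. B}, 81:575--602.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\emph{Concentration Inequalities}. Oxford University Press.

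\bibitem[Cai et~al.(2026)]{CGZ}
Cai, L., Guo, X., and Zhu, L. (2026).
Boundary effects and graph design in boosted Chatterjee rank tests.
arXiv:2612.22324.

\bibitem[Cand\`es et~al.(2018)]{CFJL}
Cand\`es, E., Fan, Y., Janson, L., and Lv, J. (2018).
Panning for gold: `model-X' knockoffs for high dimensional controlled variable
selection. \emph{J. R. Stat. Soc. Ser. B}, 80:551--577.

\bibitem[Cao and Bickel(2020)]{CB}
Cao, S. and Bickel, P.~J. (2020).
Correlations with tailored extremal properties. arXiv:2008.10177.

\bibitem[Deb et~al.(2020)]{DGS}
Deb, N., Ghosal, P., and Sen, B. (2020).
Measuring association on topological spaces using kernels and geometric graphs.
arXiv:2010.01768.

\bibitem[Devroye(1988)]{Devroye}
Devroye, L. (1988).
The expected size of some graphs in computational geometry.
\emph{Comput. Math. Appl.}, 15:53--64.

\bibitem[Gao et~al.(2026)]{GHL}
Gao, M., Han, F., and Li, Q. (2026).
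Limit theorems of Azadkia--Chatterjee's conditional graph correlation.
arXiv:2606.15433.

\bibitem[Henze(1987)]{Henze}
Henze, N. (1987).
On the fraction of random points with specified nearest-neighbour interrelations
and degree of attraction. \emph{Adv. in Appl. Probab.}, 19:873--895.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.}, 19:293--325.

\bibitem[Janson(1988)]{Janson}
Janson, S. (1988).
Normal convergence by higher semiinvariants with applications to sums of
dependent random variables and random graphs. \emph{Ann. Probab.}, 16:305--312.

\bibitem[Last and Penrose(2017)]{LP}
Last, G. and Penrose, M. (2017).
\emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Lin and Han(2022)]{LH}
Lin, Z. and Han, F. (2022).
Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

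\bibitem[Newman et~al.(1983)]{NRT}
Newman, C.~M., Rinott, Y., and Tversky, A. (1983).
Nearest neighbors and Voronoi regions in certain point processes.
\emph{Adv. in Appl. Probab.}, 15:726--751.

\bibitem[Neykov et~al.(2021)]{NBW}
Neykov, M., Balakrishnan, S., and Wasserman, L. (2021).
Minimax optimal conditional independence testing.
\emph{Ann. Statist.}, 49:2151--2177.

\bibitem[Penrose and Yukich(2003)]{PY}
Penrose, M.~D. and Yukich, J.~E. (2003).
Weak laws of large numbers in geometric probability.
\emph{Ann. Appl. Probab.}, 13:277--303.

\bibitem[Pyke and Shorack(1968)]{PS}
Pyke, R. and Shorack, G.~R. (1968).
Weak convergence of a two-sample empirical process and a new approach to
Chernoff--Savage theorems. \emph{Ann. Math. Statist.}, 39:755--771.

\bibitem[Shi et~al.(2022)]{SDH22}
Shi, H., Drton, M., and Han, F. (2022).
On the power of Chatterjee's rank correlation. \emph{Biometrika}, 109:317--333.

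\bibitem[Shi et~al.(2024)]{SDH}
Shi, H., Drton, M., and Han, F. (2024).
On Azadkia--Chatterjee's conditional dependence coefficient.
\emph{Bernoulli}, 30:851--877. arXiv:2108.06827.

\bibitem[Stone(1977)]{Stone}
Stone, C.~J. (1977).
Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--645.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A.~B. (2009).
\emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van~der Vaart(1998)]{vdV}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}
}

\end{document}
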